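# ADAPTIVE STEEPEST DESCENT IN $\ell_2$ WITH ARBITRARILY MILD COARSENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive descent method of Canuto and Urban converges when each coarsening gives back only a fraction of the last decrease of the functional. Its optimality, however, was proved for a much stronger coarsening. We ask how little coarsening is needed. We consider elliptic functionals on $\ell_2$ with Lipschitz gradient, stepsizes below the inverse Lipschitz constant, and a coarsening whose tolerance is $\omega$ times the length of the last step and which never lowers the number of active indices. Suppose that the gradient has a quasi-sparse Fréchet derivative at the minimizer and is evaluated with a sufficiently small relative error. Then every $\omega\in(0,1)$ yields the algebraic rate of best $N$-term approximation, whatever the condition number $\kappa$. Under the usual assumption on the cost of the gradient, the work is optimal as well. In particular, one descent step per bulk marking is then optimal for every bulk parameter, without Galerkin solves and without removing any index. If Fréchet differentiability is dropped, the two model versions of the method retain the optimal rate for $\omega>(\kappa-1)/(\kappa+1)$ and can lose it for every $\omega<(\kappa-1)/(\kappa+1)$.

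**Keywords:** steepest descent, adaptive methods, coarsening, bulk marking, best $N$-term approximation, Rayleigh quotient.

**AMS MSC:** 65K10, 65T60, 41A25

## 1. Introduction.

Many boundary value problems amount to minimizing a convex energy over a Hilbert space. After expansion in a Riesz basis, they can be solved by a descent iteration in $\ell_2$ acting on finitely supported vectors. Each step activates new coefficients, and the main difficulty is to keep their number comparable to that of a best $N$-term approximation of the same accuracy.

Cohen, Dahmen and DeVore [4, 5, 6] achieve this by coarsening the iterate; see also [8] for steepest descent. Their coarsening lemma requires a tolerance larger than the current error, so that a coarsening undoes the progress of many descent steps. Gantumur, Harbrecht and Stevenson [13] avoid coarsening by solving Galerkin systems accurately and enlarging the index set with a bulk parameter below $\kappa^{-1/2}$, where $\kappa$ is the condition number. A nonlinear version is given in [16]. For finite elements with inexact solvers or intermediate smoothing steps, optimal complexity is known for small adaptivity parameters [2, 12]. A restriction on the bulk parameter is necessary in the abstract framework of adaptivity [9], but Diening and Storn [10] recently removed it for Galerkin approximations of the Poisson problem.

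The method of Canuto and Urban [3] contains a different idea. In their general algorithm, a coarsening may raise the functional by at most half of what the preceding descent has gained [3, (4.15)]. This keeps the energy decreasing and suffices for convergence. To prove optimality in [3, Sections 5 and 6], they give up this rule and coarsen at a multiple of an error bound. We ask whether this is necessary: *can a coarsening that spends only a small fraction of the last gain keep the iterates optimally sparse?*

The purpose of this paper is to answer this question in the Hilbert space setting of those sections. After each descent step we coarsen with tolerance $\omega$ times the length of the step, and we never let the number of active indices decrease. Such a coarsening gives back at most the fraction $9\omega$ of the gain. For small $\omega$ its tolerance is far below the error, and the iterates need not be close to Galerkin solutions. Thus neither of the known arguments applies.

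The answer depends on the regularity of the functional at the minimizer. If the gradient has a quasi-sparse Fréchet derivative there, and is evaluated accurately enough, then every $\omega\in(0,1)$ gives the optimal rate for every $\kappa$ (Theorem 4.1). Quasi-sparsity follows from the assumption on the gradient routine made in [3], under which the work is also optimal (Corollary 4.3). Without Fréchet differentiability, there is a sharp threshold at $\omega=(\kappa-1)/(\kappa+1)$ for our two model rules (Theorems 5.1 and 5.2). Below it, even a Gâteaux derivative does not help. The main result also fails for nonsymmetric linear equations, so it depends on the variational structure.

The mechanism is the following. When the index set is much too large, the part of the error responsible for further growth obeys a truncated power iteration. Its Rayleigh quotient is monotone, so its direction changes appreciably only $O(\sqrt T)$ times in $T$ steps. The index set then grows subexponentially while the error decays exponentially. The monotonicity is known from sparse eigenvalue computations [15, 17], and the $\sqrt T$ law is reminiscent of the Carne–Varopoulos bound for reversible Markov chains. We are not aware of an earlier use of either in the complexity analysis of adaptive methods.

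Two limitations should be stated. The proof uses compactness and gives no numerical value for the required accuracy of the gradient. Moreover, the routine **COARSE** of [3] may lower the number of active indices, and we do not decide whether our main result survives when this is allowed.

Section 2 introduces the algorithm. Section 3 contains the growth estimate, from which optimality is derived in Section 4. The threshold is established in Section 5, and two examples follow in Section 6. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the iteration index and of the target accuracy.

## 2. Descent with Mild Coarsening.

We work in $\ell_2=\ell_2(\mathcal J)$, where $\mathcal J$ is countably infinite, with norm $\|\cdot\|$. For $\Lambda\subset\mathcal J$, let $P_\Lambda$ be the coordinate projection onto $\Lambda$ and $Q_\Lambda:=I-P_\Lambda$.

### 2.1. General Assumptions.

ASSUMPTION 2.1. *The functional $J:\ell_2\to\mathbb R$ is convex and Fréchet differentiable, with minimizer $u$. For the starting vector $u_0\ne u$, the number $R:=\sup\{\|v-u\|:J(v)\le J(u_0)\}$ is finite. There are $0<c\le L$ such that*
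$$
\langle J'(v)-J'(w),v-w\rangle\ge c\|v-w\|^2,\qquad \|J'(v)-J'(w)\|\le L\|v-w\| \tag{2.1}
$$
*in the open ball of radius $4R$ about $u$. We set $\kappa:=L/c$.*

Fix a family of finite subsets of $\mathcal J$, called *admissible*, which contains $\emptyset$, covers $\mathcal J$ and is closed under finite unions. The main examples are all finite sets (the *unconstrained case*) and all finite trees. For real $n>0$ and $s>0$, put
$$
\sigma_n(v):=\inf\{\|Q_\Gamma v\|:\Gamma\text{ admissible},\ \#\Gamma\le n\},\qquad \|v\|_{\mathcal A^s}:=\sup_{n>0}n^s\sigma_n(v).
$$
If $v$ is supported in an admissible set $\Lambda$, then $\sigma_n(v)\le\sigma_n(u)+\|v-u\|$, and $\sigma_n(v)=0$ for $n\ge\#\Lambda$. Hence
$$
\|v\|_{\mathcal A^s}\le\|u\|_{\mathcal A^s}+(\#\Lambda)^s\|v-u\|. \tag{2.2}
$$

### 2.2. The Algorithm.

We fix the parameters
$$
0<\tau_-\le\tau_+<1/L,\qquad 0<\omega_0\le\omega<1,\qquad C_0\ge1,
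$$
and set $b:=1-\tau_+L>0$. Throughout, $N_k:=\#\Lambda_k$ and $e_k:=u_k-u$.

ALGORITHM 2.2. *Let $u_0$ be supported in an admissible set $\Lambda_0$. For $k=0,1,\dots$, while $u_k\neq u$, do*

1. *determine $G_k$ with $\|J'(u_k)-G_k\|\le\eta_k\|G_k\|$, where $0\le\eta_k\le(1-\omega^2)/8$;*
2. *choose $\tau_k\in[\tau_-,\tau_+]$ and set $v_k:=u_k-\tau_kG_k$;*
3. *choose an admissible set $\Lambda_{k+1}$ such that*
   - (C1) $\|Q_{\Lambda_{k+1}}v_k\|\le\omega\tau_k\|G_k\|$;
   - (C2) *$N_{k+1}\le N_k+C_0\#\Gamma$ for every admissible $\Gamma$ with $\|Q_\Gamma G_k\|\le\omega_0\|G_k\|$;*
   - (C3) *either $\Lambda_{k+1}\supset\Lambda_k$, or $N_{k+1}\ge N_k$ and $\Lambda_{k+1}$ carries $N_{k+1}$ entries of $v_k$ of largest modulus;*
4. *set $u_{k+1}:=P_{\Lambda_{k+1}}v_k$.*

We assume that the iteration is infinite. Otherwise our estimates hold up to the last step, with the same proofs.

Step 1 is realized by the routine **APPROX-GRAD** of [3] with $\gamma=(1-\eta_k)/(1+\eta_k)$ if $\eta_k>0$. Step 2 covers the stepsizes of [3, (5.6)]. In the unconstrained case, there are two model rules for step 3.

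**BULK:** $\Lambda_{k+1}$ is a smallest superset of $\Lambda_k$ satisfying (C1).

**HARD:** $\Lambda_{k+1}$ carries $N$ entries of $v_k$ of largest modulus, where $N\ge N_k$ is minimal subject to (C1).

Both satisfy (C2) with $\omega_0=\omega$ and $C_0=1$, because $Q_{\Lambda_k\cup\Gamma}v_k=-\tau_kQ_{\Lambda_k\cup\Gamma}G_k$. The first is Dörfler's marking [11], namely $\|P_{\Lambda_{k+1}}G_k\|\ge\theta\|G_k\|$ with $\theta=\sqrt{1-\omega^2}$. For trees, one adds to $\Lambda_k$ a near-best tree for $G_k$ at tolerance $\omega\|G_k\|$; see [1, 6]. The constants $\omega_0$ and $C_0$ are included for this purpose.

### 2.3. Error Reduction.

LEMMA 2.3. *Let Assumption 2.1 hold and set $q^2:=1-c\tau_-(1-\omega^2)/4$. Then $J(u_k)$ is decreasing, and*
$$
\|e_k\|\le\sqrt\kappa\,q^{k-j}\|e_j\|,\qquad 0\le j\le k, \tag{2.3}
$$
$$
J(u_{k+1})-J(v_k)\le9\omega\,[J(u_k)-J(v_k)]. \tag{2.4}
$$

The proof is given in Appendix A. By (2.4), the energy budget [3, (4.15)] is respected when $\omega\le1/18$, and any smaller budget can be met by decreasing $\omega$.

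## 3. Growth of the Index Sets.

In this section, $A$ is a self-adjoint operator with $cI\le A\le LI$. If $J'$ is Fréchet differentiable at $u$, then $A=J''(u)$ is of this kind.

### 3.1. Quasi-sparse Operators.

DEFINITION 3.1. *We call $A$* quasi-sparse *if for every $\varepsilon>0$ there is a constant $D_\varepsilon$ with the following property. For every $z$ supported in an admissible set $\Lambda$, there is an admissible $\Gamma$ with*
$$
\#\Gamma\le D_\varepsilon\#\Lambda,\qquad \|Q_\Gamma Az\|\le\varepsilon\|z\|.
$$

No bound on the growth of $D_\varepsilon$ is required. The hypothesis (3.1) of the next lemma follows from [3, Assumption 6.3] by letting the tolerance of the gradient routine tend to zero.

LEMMA 3.2. *Let $J'$ be Fréchet differentiable at $u$. Suppose that for some $s>0$ and all finitely supported $v$ near $u$,*
$$
\|J'(v)\|_{\mathcal A^s}\le C(\|v\|_{\mathcal A^s}+1). \tag{3.1}
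$$
*Then $A=J''(u)$ is quasi-sparse.*

*Proof.* Let $0<\varepsilon\le1$. Choose $t\in(0,1]$ so small that, for $\|v-u\|\le2t$, both (3.1) and $\|J'(v)-A(v-u)\|\le\varepsilon\|v-u\|$ apply. Fix an admissible $\Gamma_0$ with $\|Q_{\Gamma_0}u\|\le\varepsilon t$.

For a unit vector $z$ supported in $\Lambda$, set $v:=P_{\Gamma_0}u+tz$. Then
$$
\|Az-t^{-1}J'(v)\|\le(2+L)\varepsilon,\qquad \|v\|_{\mathcal A^s}\le(\#\Gamma_0+\#\Lambda)^s(\|u\|+1).
$$
Since $\#\Lambda\ge1$, we obtain $\sigma_n(Az)\le(2+L)\varepsilon+C_\varepsilon(\#\Lambda/n)^s$, with $C_\varepsilon$ independent of $z$ and $\Lambda$. It remains to take $\varepsilon$ small and then $n/\#\Lambda$ large. □

For quasi-sparse $A$ we use the constants
$$
\delta:=\frac{\omega_0c}{8L},\qquad D:=D_{\delta L}.
$$
We first record that a single step can only cost a constant factor.

LEMMA 3.3. *Let $A$ be quasi-sparse, $u\in\mathcal A^s$, and $\|G_k-Ae_k\|\le\frac14\omega_0c\|e_k\|$. Then*
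$$
N_{k+1}\le C\big(N_k+\|u\|_{\mathcal A^s}^{1/s}\|e_k\|^{-1/s}\big),
$$
*where $C$ depends only on $C_0$, $D$, $\delta$ and $s$.*

*Proof.* Choose an admissible $\Gamma_0$ with $\|Q_{\Gamma_0}u\|\le\delta\|e_k\|$ and $\#\Gamma_0\le(2\|u\|_{\mathcal A^s}/(\delta\|e_k\|))^{1/s}$. The vector $z:=P_{\Lambda_k\cup\Gamma_0}e_k$ satisfies $\|e_k-z\|\le\delta\|e_k\|$. Definition 3.1 gives $\Gamma$ with $\#\Gamma\le D(N_k+\#\Gamma_0)$ and $\|Q_\Gamma Az\|\le\delta L\|e_k\|$. Since $\|G_k\|\ge\frac34c\|e_k\|$,
$$
\|Q_\Gamma G_k\|\le(\tfrac14\omega_0c+2\delta L)\|e_k\|\le\omega_0\|G_k\|.
$$
Now apply (C2). □

### 3.2. A Monotone Rayleigh Quotient.

The following is a version of the ascent property of the generalized power method [15].

LEMMA 3.4. *Let $A$ be self-adjoint on a real Hilbert space, with $cI\le A\le LI$, and let $B_k:=I-\tau_kA$ with $\tau_k\in[\tau_-,\tau_+]$. Let $P_0,\dots,P_T$ be orthogonal projections. Suppose that $y_0=P_0y_0\ne0$ and*
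$$
y_{k+1}=P_{k+1}B_ky_k,\qquad \|P_{k+1}B_ky_k\|\ge\|P_kB_ky_k\|,\qquad 0\le k<T. \tag{3.2}
$$
*Then all $y_k$ are nonzero, and the directions $\hat y_k:=y_k/\|y_k\|$ satisfy*
$$
\sum_{k=0}^{T-1}\|\hat y_{k+1}-\hat y_k\|\le\sqrt{T/b}.
$$

*Proof.* We have $B_k\ge bI$ and $P_ky_k=y_k$. If $y_k\ne0$, then
$$
\|P_{k+1}B_k\hat y_k\|\ge\|P_kB_k\hat y_k\|\ge\langle B_k\hat y_k,\hat y_k\rangle\ge b.
$$
Thus $y_{k+1}\ne0$, and the left-hand side equals $\langle B_k\hat y_k,\hat y_{k+1}\rangle$. For $w:=\hat y_{k+1}-\hat y_k$, this gives $\langle B_k\hat y_k,w\rangle\ge0$. With $\lambda_k:=\langle A\hat y_k,\hat y_k\rangle$, it follows that
$$
\tau_k(\lambda_k-\lambda_{k+1})=2\langle B_k\hat y_k,w\rangle+\langle B_kw,w\rangle\ge b\|w\|^2.
$$
Summation yields $\sum_k\|\hat y_{k+1}-\hat y_k\|^2\le\tau_+(L-c)/b\le1/b$. The Cauchy–Schwarz inequality completes the proof. □

### 3.3. Oversized Index Sets Grow Slowly.

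Define
$$
\Phi(T):=\big(1+C_0(D+1)T\big)^{1+\delta^{-1}\sqrt{T/b}},
$$
and note that $\log\Phi(T)=o(T)$. The next statement is the core of the paper. It does not involve $J$.

PROPOSITION 3.5. *Let $A$ be quasi-sparse. For every $T\ge1$ there is $\xi_T\in(0,1)$ with the following property. Let $u_0$ be supported in an admissible set $\Lambda_0$, and perform steps 2–4 of Algorithm 2.2 with vectors $G_0,\dots,G_{T-1}$. Let $u\in\ell_2\setminus\{u_0\}$ and $e_k:=u_k-u$. If*
$$
\sigma_{\xi_TN_0}(u)\le\xi_T\|e_0\|,\qquad \|G_k-Ae_k\|\le\xi_T\|e_k\|\quad(0\le k<T), \tag{3.3}
$$
*and $N_0\ge1$, then $N_T\le\Phi(T)N_0$.*

*Proof.* Suppose not. Then for every integer $\nu\ge2$ there is a counterexample satisfying (3.3) with $1/\nu$ in place of $\xi_T$. All objects below except $A$ and the parameters depend on $\nu$, which we suppress.

By homogeneity, we may assume $\|e_0\|=1$. Since $\|u_{k+1}-u_k\|\le2\tau_k\|G_k\|$, the vectors $e_k$, $G_k$ and $v_k-u$ are bounded uniformly in $\nu$. By (C3), $N_k\ge N_0$. We fix admissible sets $\Gamma_0$ with
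$$
\#\Gamma_0\le N_0/\nu,\qquad \|Q_{\Gamma_0}u\|\le2/\nu. \tag{3.4}
$$

(i) *The limit space.* Fix a free ultrafilter on the indices $\nu$; all limits are taken along it. Let $H$ be the ultrapower of $\ell_2$ [14]. This is the Hilbert space of bounded sequences in $\ell_2$, modulo those whose norms tend to zero, with $\langle[z],[w]\rangle=\lim\langle z,w\rangle$.

Acting termwise, $A$ defines a self-adjoint operator on $H$ with the same bounds. Every sequence of sets $\Gamma$ likewise defines orthogonal projections $P_\Gamma$ and $Q_\Gamma$ on $H$. We abbreviate $P_k:=P_{\Lambda_k}$ and $Q_k:=Q_{\Lambda_k}$, and put $B_k:=I-(\lim\tau_k)A$. By (3.3),
$$
[G_k]=A[e_k],\qquad [v_k-u]=B_k[e_k].
$$

Call a sequence of admissible sets $\Gamma$ *negligible* if $\lim\#\Gamma/N_0=0$. Let $H_0$ be the closure of the linear space of all $[z]$ with $z$ supported in a negligible sequence. Every $P_\Gamma$ leaves $H_0$ invariant. So does $A$, by Definition 3.1. These operators are self-adjoint, and therefore commute with the orthogonal projection $\Pi$ onto $H_0^\perp$.

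(ii) *The limit iteration.* Set $y_k:=\Pi[e_k]$. The sequence $Q_ku=-Q_ke_k$ is bounded, and $[Q_ku]\in H_0$ by (3.4). Hence $Q_ky_k=0$.

Consider the bounded sequences $d:=Q_{k+1}v_k$ and $d':=Q_kv_k$. Writing $v_k=(v_k-u)+u$, we find
$$
\Pi[d]=Q_{k+1}B_ky_k,\qquad \Pi[d']=Q_kB_ky_k. \tag{3.5}
$$
Since $[e_{k+1}]=B_k[e_k]-[d]$, we conclude that $y_{k+1}=P_{k+1}B_ky_k$.

(iii) *The inequality in* (3.2) *holds, and all $[e_k]$ are nonzero.* For given $k$, one of the alternatives in (C3) holds for a set of indices $\nu$ in the ultrafilter.

In the first case, $P_{k+1}\ge P_k$, which gives the inequality. Also $[e_{k+1}]=[e_k]-(\lim\tau_k)P_{k+1}A[e_k]$, so that $\|[e_{k+1}]\|\ge b\|[e_k]\|$.

In the second case, let $\beta$ be the smallest modulus of an entry of $v_k$ in $\Lambda_{k+1}$. By (3.4),
$$
(N_{k+1}-\#\Gamma_0)\beta^2\le\|Q_{\Gamma_0}v_k\|^2\le(\|v_k-u\|+1)^2,
$$
whence $\beta^2=O(1/N_0)$. All entries of $d$ have modulus at most $\beta$. For any finite $\Gamma$, the set $\Lambda_k\cup\Gamma$ has at most $N_{k+1}+\#\Gamma$ elements. Since $\Lambda_{k+1}$ carries the largest entries,
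$$
\|P_\Gamma d\|^2\le\beta^2\#\Gamma,\qquad \|d\|^2\le\|Q_\Gamma d'\|^2+\beta^2\#\Gamma.
$$
Letting $\Gamma$ range over all negligible sequences, we obtain
$$
[d]\perp H_0,\qquad \|[d]\|\le\operatorname{dist}([d'],H_0)=\|\Pi[d']\|.
$$
By (3.5), this gives the inequality in (3.2). As in Lemma 3.4, it implies $\|y_{k+1}\|\ge b\|y_k\|$. Moreover, $(I-\Pi)[e_{k+1}]=B_k(I-\Pi)[e_k]$. Thus again $\|[e_{k+1}]\|\ge b\|[e_k]\|$. As $\|[e_0]\|=1$, the claim follows.

(iv) *Blocks of nearly constant direction.* Assume first that $y_0\ne0$. Divide $\{0,\dots,T-1\}$ into consecutive blocks as follows. If a block starts at $i$, the next one starts at the first $k>i$ with $\|\hat y_k-\hat y_i\|>\delta$. By Lemma 3.4, there are at most $1+\delta^{-1}\sqrt{T/b}$ blocks.

Let $k$ lie in the block starting at $i$. Since $\hat y_i=P_i\hat y_i$, this vector has a representative of norm at most one supported in $\Lambda_i$. Definition 3.1 gives admissible sets $\Gamma$ with $\#\Gamma\le DN_i$ and $\|Q_\Gamma A\hat y_i\|\le\delta L$. Consequently,
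$$
\|Q_\Gamma Ay_k\|\le2\delta L\|y_k\|\le2\delta L\|[e_k]\|.
$$
If $y_0=0$, all $y_k$ vanish. The same estimate then holds with a single block and $\Gamma=\emptyset$.

(v) *Counting.* The vector $A([e_k]-y_k)$ lies in $H_0$, and $[e_k]\ne0$. Hence there is a negligible sequence $\Gamma'$ with $\|Q_{\Gamma'}A([e_k]-y_k)\|\le\delta L\|[e_k]\|$. Therefore
$$
\|Q_{\Gamma\cup\Gamma'}[G_k]\|\le3\delta L\|[e_k]\|<\omega_0c\|[e_k]\|\le\omega_0\|[G_k]\|.
$$
The inequality is strict, and there are only finitely many $k$. So for some $\nu$ we have, simultaneously for all $k<T$,
$$
\|Q_{\Gamma\cup\Gamma'}G_k\|\le\omega_0\|G_k\|,\qquad \#(\Gamma\cup\Gamma')\le(D+1)N_i.
$$
By (C2), $N_{k+1}\le N_k+C_0(D+1)N_i$. Over each block, the cardinality is thus multiplied by at most $1+C_0(D+1)T$. This yields $N_T\le\Phi(T)N_0$, a contradiction. □

## 4. Optimality Properties.

We can now play the subexponential growth of the index sets against the geometric decay of the error.

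THEOREM 4.1. *Let Assumption 2.1 hold, let $J'$ be Fréchet differentiable at $u$, and let $A=J''(u)$ be quasi-sparse. Let $s>0$, and let the parameters of Algorithm 2.2 be arbitrary in the ranges of Section 2.2. Then there are $\eta_*>0$, $C<\infty$ and $r_*\in(0,\infty]$ such that the following holds. If $u\in\mathcal A^s$, and if $\eta_k\le\eta_*$ and $\|e_k\|\le r_*$ for all $k\ge k_0$, then*
$$
N_k\le C\big(\|u\|_{\mathcal A^s}^{1/s}+N_{k_0}\|e_{k_0}\|^{1/s}\big)\,\|u-u_k\|^{-1/s},\qquad k\ge k_0. \tag{4.1}
$$
*The constants $\eta_*$ and $C$ depend only on $A$, $c$, $L$, $s$, the admissible family and the parameters. If $J$ is quadratic, one can take $r_*=\infty$.*

By (2.3), the condition $\|e_k\|\le r_*$ always holds from some index on. In particular, with exact gradients, or with $\eta_k\to0$ however slowly, the algorithm attains every algebraic rate of best $N$-term approximation of $u$.

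*Proof.* Since $\log\Phi(T)=o(T)$, we can fix $T$ with
$$
\Phi(T)\,(\sqrt\kappa\,q^T)^{1/s}\le1. \tag{4.2}
$$
Set $\xi:=\min\{\xi_T,\omega_0c/4\}$ and $\eta_*:=\min\{\xi/(4L),(1-\omega^2)/8\}$. Choose $r_*$ so that $\|J'(u+e)-Ae\|\le\frac12\xi\|e\|$ for $\|e\|\le r_*$. Since $\|G_k\|\le2L\|e_k\|$, we obtain
$$
\|G_k-Ae_k\|\le\xi\|e_k\|,\qquad k\ge k_0.
$$

Put $X_k:=N_k\|e_k\|^{1/s}$ and $Y:=\|u\|_{\mathcal A^s}^{1/s}$. Lemma 3.3 and (2.3), applied at most $T$ times, give a constant $C_1$ with
$$
X_{k+j}\le C_1(X_k+Y),\qquad k\ge k_0,\quad0\le j\le T. \tag{4.3}
$$
If $X_k>\xi^{-1-1/s}Y$, then
$$
\sigma_{\xi N_k}(u)\le(\xi N_k)^{-s}Y^s\le\xi\|e_k\|.
$$
In this case Proposition 3.5 applies to the $T$ steps starting at $k$. Together with (2.3) and (4.2), it gives $X_{k+T}\le X_k$. In the opposite case we use (4.3). Altogether,
$$
X_{k+T}\le\max\{X_k,\ C_1(1+\xi^{-1-1/s})Y\}.
$$
By induction, this bounds $X_k$ for $k=k_0,k_0+T,k_0+2T,\dots$ The intermediate indices are covered by (4.3). □

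For the operation count we need a bound on the cost of one step.

ASSUMPTION 4.2. *For fixed $\eta_k=\eta>0$, step $k$ of Algorithm 2.2 requires*
$$
\lesssim\|J'(u_k)\|^{-1/s}\big(\|u_k\|_{\mathcal A^s}^{1/s}+1\big)+N_k
$$
*operations.*

This is the cost obtained in [3, (6.5) and (6.7)] under [3, Assumption 6.3]. Indeed, start **APPROX-GRAD** with the tolerance $\|G_{k-1}\|$, which is $\gtrsim\|J'(u_k)\|$ by (2.3). Every tolerance rejected by that routine is $\gtrsim\|J'(u_k)\|$, and hence so is the final one. The choice of $\Lambda_{k+1}$ takes linear time, by repeated median selection for **BULK** and **HARD**, and by the algorithm of [1] for trees.

COROLLARY 4.3. *Let the hypotheses of Theorem 4.1 on $J$ hold, together with Assumption 4.2. Let $u\in\mathcal A^s$ and $\eta_k=\eta\in(0,\eta_*]$. Then $\sup_k\|u_k\|_{\mathcal A^s}<\infty$, and the first iterate with $\|u-u_k\|\le\varepsilon$ is reached in $\lesssim\varepsilon^{-1/s}$ operations.*

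*Proof.* Theorem 4.1 gives $N_j\lesssim\|e_j\|^{-1/s}$ for all $j$, so the first claim follows from (2.2). Step $j$ therefore costs $\lesssim\|e_j\|^{-1/s}$ operations. If $k\ge1$ is the first index with $\|e_k\|\le\varepsilon$, then (2.3) yields
$$
\sum_{j<k}\|e_j\|^{-1/s}\lesssim\|e_{k-1}\|^{-1/s}\le\varepsilon^{-1/s}.\qquad\square
$$

## 5. Functionals without a Second Derivative.

We now drop the differentiability of $J'$. We consider **BULK** and **HARD** in the unconstrained case, and set
$$
m:=\frac{L+c}2,\qquad \varrho:=\frac{\kappa-1}{\kappa+1}.
$$
For **BULK**, the value $\omega=\varrho$ corresponds to the bulk parameter $\theta=2\sqrt\kappa/(\kappa+1)$. We do not treat this borderline case.

### 5.1. Above the Threshold.

Here a comparison argument in the spirit of [13], combined with Kantorovich's angle bound, is enough.

THEOREM 5.1. *Let Assumption 2.1 hold and $\omega>\varrho$. Suppose that $\eta_k\le\varepsilon:=(\omega-\varrho)/4$ for all $k$. If $u\in\mathcal A^s$, then both rules satisfy*
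$$
N_k\le N_0+C\|u\|_{\mathcal A^s}^{1/s}\|u-u_k\|^{-1/s},
$$
*where $C$ depends only on $c$, $L$, $s$, $\tau_-$ and $\omega$.*

*Proof.* Let $g:=J'(u_k)$. Restrict $J$ to a plane through $u$ parallel to $e_k$ and $g$, and mollify. The resulting Hessians are symmetric with spectrum in $[c,L]$. Integrating from $u$ to $u_k$ and passing to the limit gives $\|g-me_k\|\le\varrho\,m\|e_k\|$. So the sine of the angle between $g$ and $e_k$ is at most $\varrho$, and
$$
g=\lambda e_k+w,\qquad |\lambda|\le\|g\|/\|e_k\|,\qquad \|w\|\le\varrho\|g\|.
$$
Choose $\Gamma$ with $\|Q_\Gamma u\|\le\varepsilon\|e_k\|$ and $\#\Gamma\le(\|u\|_{\mathcal A^s}/(\varepsilon\|e_k\|))^{1/s}$. Then
$$
\|Q_{\Lambda_k\cup\Gamma}G_k\|\le(\varrho+\varepsilon)\|g\|+\eta_k\|G_k\|\le(\varrho+3\varepsilon)\|G_k\|\le\omega\|G_k\|.
$$
By minimality, $N_{k+1}\le N_k+\#\Gamma$ for both rules. Summation with (2.3) proves the claim. □

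### 5.2. Below the Threshold.

THEOREM 5.2. *Let $0<c<L$, $0<\tau_-\le\tau_+<1/L$, $0<\omega<\varrho$ and $s>0$. There are an integer $W$ and a functional $J$ with minimizer $u=0$ such that:*

*a) (2.1) holds on all of $\ell_2$, $J$ is smooth away from $u$, and $J'$ has the Gâteaux derivative $mI$ at $u$;*

*b) $\#\operatorname{supp}J'(v)\le(W+2)\,\#\operatorname{supp}v$ for all $v$;*

*c) for a suitable coordinate vector $u_0$, with $\Lambda_0=\operatorname{supp}u_0$, exact gradients and any stepsizes in $[\tau_-,\tau_+]$, both rules give $N_k\|u-u_k\|^{1/s}\to\infty$.*

By a) and b), $\sigma_{(W+2)n}(J'(v))\le L\sigma_n(v)$. Thus (3.1) holds for every exponent, and the failure is not caused by a lack of sparsity.

*Proof.* (i) *The functional.* Let $\mathcal J$ be the rooted tree in which every node has $W$ children, and denote the parent of $\lambda$ by $\lambda^-$. The integer $W$ will be chosen last, and all other constants are independent of it. Let $E_j$ and $E_{<j}$ be the projections onto level $j$ and onto the levels below $j$. The formula $(Sx)(\lambda):=W^{-1/2}x(\lambda^-)$, with value zero at the root, defines an isometry.

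For a symmetric $2\times2$ matrix $M$, set
$$
M^{[j]}:=M_{11}E_j+M_{12}(SE_j+E_jS^*)+M_{22}E_{j+1}+m(I-E_j-E_{j+1}).
$$
This operator is an orthogonal sum of copies of $M$ and of the scalars $M_{22}$ and $m$.

Fix $\varrho_1\in(\omega,\varrho)$, put $a:=m\varrho_1$, and define
$$
M_1:=mI-a\begin{pmatrix}\varrho_1&\sqrt{1-\varrho_1^2}\\ \sqrt{1-\varrho_1^2}&-\varrho_1\end{pmatrix},\qquad M_2:=\begin{pmatrix}m&0\\0&m-a\end{pmatrix}.
$$
Their spectra lie in $[m-a,m+a]\subset(c,L)$. Let $h_-:=-\log(1-\tau_-c)$ and $h_+:=-\log b$. We take a smooth path $M(t)$, $0\le t\le\ell$, constant near its endpoints, which successively

- moves along the segment from $mI$ to $M_1$ in time $\ell_0$;
- rests at $M_1$ for time $h_+$;
- moves along the segment to $M_2$ in time $\ell_0$;
- rests at $M_2$ for time $\ell_1$;
- returns along the segment to $mI$ in time $\ell_0$.

Fix $\ell_0$ so large that $\|M'\|$ and $\|M''\|$ are at most $m(\varrho-\varrho_1)/3$. Set $A(t):=M(t-j\ell)^{[j]}$ for $j\ell\le t\le(j+1)\ell$, and $A(t):=mI$ for $t\le0$. Define $J(0):=0$ and
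$$
J(x):=\tfrac12\langle A(t)x,x\rangle,\qquad t=-\log\|x\|.
$$
For $x\ne0$ and $\hat x:=x/\|x\|$, differentiation gives
$$
J'(x)=A_xx,\qquad A_x:=A(t)-\tfrac12\langle A'(t)\hat x,\hat x\rangle I,
$$
$$
\|J''(x)-A(t)\|\le\tfrac52\|A'(t)\|+\tfrac12\|A''(t)\|\le m(\varrho-\varrho_1).
$$
So $J''(x)$ and $A_x$ have spectrum in $[c,L]$. Since $J'$ is continuous at $0$, with $J'(0)=0$, we obtain (2.1).

For fixed $x$, we have $\|J'(\varepsilon x)/\varepsilon-mx\|\le C\|(E_j+E_{j+1})x\|$, where $j\to\infty$ as $\varepsilon\to0$. This completes a). Statement b) is clear from the form of $A_x$.

(ii) *Basic properties of the iteration.* Let $u_0$ be the unit vector at the root. The matrix $I-\tau_kA_{u_k}$ has diagonal entries in $[b,1]$. Its other nonzero entries link parents to children and lie in $[0,W^{-1/2}]$. Thus $u_k\ge0$ and $v_k\ge bu_k$ entrywise. By induction,
$$
u_k(\lambda)\le3^kW^{-j/2}\qquad\text{for $\lambda$ on level $j$}. \tag{5.1}
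$$
Both rules satisfy $\|P_{\Lambda_k}v_k\|\le\|u_{k+1}\|\le\|v_k\|$. Hence $t_k:=-\log\|u_k\|$ has increments in $[h_-,h_+]$.

We call the steps with $j\ell\le t_k<(j+1)\ell$ *stage $j$*. Those among them with $t_k<j\ell+2\ell_0+h_+$ form its *coupling phase*. This phase has at most $p$ steps, where $p$ is independent of $j$, $\ell_1$ and $W$. At the beginning of stage $j$, the iterate is supported on levels $\le j$.

(iii) *Mass on level $j+1$ survives.* We claim that, for large $W$, every step of the coupling phase satisfies
$$
\|E_{j+1}u_{k+1}\|\ge b\|E_{j+1}u_k\|. \tag{5.2}
$$
For **BULK** this follows from $u_{k+1}\ge bu_k$.

For **HARD**, put $K_0:=0$ and $K_{i+1}:=(K_i+1)/b$, and let $W>K_p^2$. We show that after $i$ steps of the phase,
$$
u_k(\lambda)\le K_iW^{-1/2}u_k(\lambda^-)\qquad\text{for $\lambda$ on level $j+1$}.
$$
This is trivial for $i=0$. If it holds for $i$, then $v_k(\lambda)\le K_{i+1}W^{-1/2}v_k(\lambda^-)$. A nonzero entry on level $j+1$ is therefore strictly smaller than that of its parent, and is retained only together with it. So the inequality passes to $u_{k+1}$.

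In particular, if $u_k$ vanishes at a node of level $j$, it vanishes at all children of that node, and $v_k$ vanishes at the node. Hence $\Lambda_k$ contains the support of $v_k$ on levels $\le j$. From $\|u_{k+1}\|\ge\|P_{\Lambda_k}v_k\|$ we now get $\|E_{j+1}u_{k+1}\|\ge\|E_{j+1}P_{\Lambda_k}v_k\|$, which implies (5.2).

(iv) *Each stage advances the iterate by one level.* The function
$$
F(x):=\|E_{j+1}M_1^{[j]}x\|-\omega\|M_1^{[j]}x\|
$$
is $2L$-Lipschitz. For $x$ supported on level $j$, it equals $a_0\|x\|$, where $a_0:=m\sqrt{1-\varrho_1^2}\,(\varrho_1-\omega)>0$. Choose $\zeta\in(0,\frac14]$ with $\tau_-(a_0/2-4L\zeta)\ge2\zeta$, and put $\zeta_0:=\zeta b^p$.

We prove by induction that the first iterate of stage $j$ satisfies
$$
\|E_{<j}u_k\|\le\zeta_0\|u_k\|. \tag{5.3}
$$
This is trivial for $j=0$. Assume it for $j$. Entries on levels $<j$ do not increase during the stage. Hence $\|E_{<j}u_k\|\le\zeta\|u_k\|$ throughout the coupling phase and at its end.

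Some step $k$ of this phase falls into the rest at $M_1$. There (C1) gives
$$
\|E_{j+1}u_{k+1}\|\ge\tau_kF(u_k)-\|E_{j+1}u_k\|.
$$
If $\|E_{j+1}u_k\|\le\zeta\|u_k\|$, then $F(u_k)\ge(a_0/2-4L\zeta)\|u_k\|$, and so $\|E_{j+1}u_{k+1}\|\ge\zeta\|u_k\|$. Thus $u_k$ or $u_{k+1}$ has relative norm at least $\zeta$ on level $j+1$. By (5.2), this relative norm is at least $\zeta_0$ at the end of the phase.

In the remainder of the stage, $A_{u_k}$ is diagonal, so $u_{k+1}=v_k$ for both rules. All levels $\le j$ are multiplied by a common factor, and level $j+1$ by a factor at least as large. During the rest at $M_2$, the ratio of these factors is at least $1+\tau_-a$. That rest contains at least $\ell_1/h_+-1$ steps. We fix $\ell_1$ with $(1+\tau_-a)^{\ell_1/h_+-1}\ge\zeta_0^{-2}$. Then (5.3) holds at the beginning of stage $j+1$. We have also shown that $\|E_{<j}u_k\|\le\zeta\|u_k\|$ throughout stage $j$.

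(v) *Conclusion.* In stage $j$, at least half of $\|u_k\|^2$ lies on levels $\ge j$. By (5.1), $N_k\ge\frac12\,9^{-k}W^j\|u_k\|^2$. Since $j\ge t_k/\ell-1$ and $k\le t_k/h_-$,
$$
\log\big(N_k\|u_k\|^{1/s}\big)\ge t_k\Big(\frac{\log W}{\ell}-\frac{\log9}{h_-}-2-\frac1s\Big)-\log(2W).
$$
For large $W$ the bracket is positive, and c) follows. □

REMARK 5.3. Symmetry is also essential in Theorem 4.1. On the same tree, replace $J'$ by the sparse, coercive, nonsymmetric operator $I-\frac12S$. Take the same $u_0$, a constant stepsize $\tau<2/3$, and $\omega<1/3$. Then $v_k=(1-\tau)u_k+\frac\tau2Su_k\ge0$, the iterates tend to $u=0$, and (5.1) holds. By positivity and (C1),
$$
\|u_k\|\ge q_1^k,\qquad q_1^2:=(1-\tau)^2+\tfrac14\tau^2(1-9\omega^2).
$$
Choose $z\in(0,1)$ with $q_2:=1-\tau+\tau z/2<q_1$, and let $Z$ multiply level $j$ by $z^j$. Then $\|Zu_k\|\le q_2^k$, so $\|E_{<j}u_k\|\le z^{-j}q_2^k$. Hence there is $\alpha>0$, independent of $W$, such that for large $k$ at least half of $\|u_k\|^2$ lies on levels $\ge\alpha k$. By (5.1), for any given $s$ we have $N_k\|u_k\|^{1/s}\to\infty$ if $W$ is large.

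## 6. Examples.

### 6.1. Symmetric Elliptic Operator Equations.

Let $J(v)=\frac12\langle Av,v\rangle-\langle f,v\rangle$, where $A$ is the stiffness matrix of a bounded, symmetric and coercive bilinear form in a Riesz basis. Suppose that $A$ is a norm limit of matrices, each having a bounded number of nonzero entries per column. This holds for the compressible wavelet matrices of [4]. Then $A$ is quasi-sparse in the unconstrained case.

Start from $u_0=0$ and $\Lambda_0=\emptyset$, and let $\eta_k\le\eta_*$. For every bulk parameter $\theta\in(0,1)$, one damped Richardson step per marking gives
$$
N_k\le C\|u\|_{\mathcal A^s}^{1/s}\|u-u_k\|^{-1/s},
$$
with $C$ and $\eta_*$ independent of $f$. The exponent $s$ is arbitrary here. The compressibility index of $A$ restricts it only in the work estimate, through Assumption 4.2.

### 6.2. A Semilinear Problem.

As in [3, Section 7.2], consider on a bounded domain $\Omega$ the energy
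$$
\frac12\int_\Omega|\nabla v|^2+\int_\Omega F(v)-\langle f,v\rangle,\qquad v\in H_0^1(\Omega),
$$
where $F$ is a convex polynomial of degree $r$ and $H_0^1(\Omega)\subset L^r(\Omega)$. In the coordinates of a wavelet Riesz basis, this is a continuous, strongly convex polynomial on $\ell_2$. It satisfies Assumption 2.1 for every starting vector, and its gradient is Fréchet differentiable.

Take the finite trees as admissible sets, as required by the evaluation schemes of [6, 7]. Suppose that $u\in\mathcal A^s$ and that such a scheme satisfies [3, Assumption 6.3] for this $s$. Then Lemma 3.2 and Corollary 4.3 apply. With a sufficiently small fixed relative error in the gradient, the method reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1/s})$ operations for every $\omega\in(0,1)$. The trees are nested, the energy decreases in every step, and no linear or nonlinear system is solved.

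## Appendix A. Proof of Lemma 2.3.

Assume inductively that $J(u_k)\le J(u_0)$. Write $g:=J'(u_k)$ and $w:=u_{k+1}-u_k$, and drop the index from $G_k$, $\tau_k$ and $\eta_k$. Since $\eta\le1/8$,
$$
\tfrac78\|G\|\le\|g\|\le\tfrac98\|G\|,\qquad \|w\|\le2\tau\|G\|\le\tfrac{16}7\|e_k\|.
$$
Thus $u_{k+1}$ and $v_k$ lie in the ball of Assumption 2.1. By $L\le1/\tau$ and (C1),
$$
\begin{aligned}
J(u_{k+1})-J(u_k)&\le\langle g-G,w\rangle+\frac{\|w+\tau G\|^2-\tau^2\|G\|^2}{2\tau}\\
&\le\Big(2\eta-\frac{1-\omega^2}2\Big)\tau\|G\|^2\le-\frac{1-\omega^2}4\,\tau\|G\|^2.
\end{aligned}
$$
This closes the induction. Ellipticity gives $J(u_k)-J(u)\le\|g\|^2/(2c)\le\|G\|^2/c$, so $J(u_k)-J(u)$ contracts by the factor $q^2$. This quantity lies between $\frac c2\|e_k\|^2$ and $\frac L2\|e_k\|^2$, which proves (2.3).

Finally, $J(u_k)-J(v_k)\ge(\frac12-\eta)\tau\|G\|^2\ge\frac38\tau\|G\|^2$. By convexity,
$$
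J(u_{k+1})-J(v_k)\le\|J'(u_{k+1})\|\,\omega\tau\|G\|\le(\|g\|+L\|w\|)\,\omega\tau\|G\|\le\tfrac{25}8\,\omega\tau\|G\|^2.
$$
These two estimates imply (2.4). □
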